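# Belief Propagation with Hard Constraints: Calm Stationary Points of the Bethe Free Energy and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yedidia, Freeman and Weiss proved that fixed points of belief propagation (BP) with positive beliefs are the interior stationary points of the Bethe free energy. For factor graphs with hard constraints they conjectured that minima with zero beliefs are also fixed points. This conjecture is known to fail on some examples.

We determine exactly which families of constraints satisfy it, over any finite alphabet. If a family cannot express an order relation between two states, the BP fixed points are precisely the stationary points, interior or not, at which the free energy has no direction of infinitely steep descent. This proves the conjecture for all binary linear codes. If a family can express such an order, BP may have no fixed point at all.

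For arbitrary non-negative factors, we characterize the fixed points that are stable in the message entries of zero-belief states. It follows that, for almost all factor values, the zero pattern of a local minimum decides whether it is a BP fixed point.

## I. Introduction

Many inference problems involve factors that forbid some configurations outright. Parity checks in coding theory and exclusion rules in statistical physics are familiar cases. Belief propagation [2] is routinely applied to such problems, and it often drives some beliefs to zero.

The usual justification of BP is the theorem of Yedidia, Freeman and Weiss [1, Theorems 5 and 6], which identifies fixed points having positive beliefs with interior stationary points of the Bethe free energy. About *edge points*, where some beliefs vanish, they made two conjectures. Conjecture 1 says that fixed points with zero beliefs are edge stationary points. Conjecture 2 says that edge minima are fixed points.

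Riegler et al. [3] extended the theorem to hard constraints, for beliefs that are positive on all allowed configurations. Peltre [7] and Sergeant-Perthuis [8] treated general systems of regions, again with positive beliefs. The closest earlier work on the remaining case is that of Huang and Vontobel [4], who gave examples in which the conjectured correspondence holds and others in which it fails. Special families have also been analyzed. In particular, Vontobel [5] used a spectral radius to study when the Bethe minimum for the permanent lies at a vertex, and [6] extends parts of his analysis to factors built from stable polynomials.

We prove three results.

1. On every factor graph, a BP fixed point is a stationary point at which no one-sided derivative is $-\infty$. We call such a point a *calm stationary point*.
2. The converse holds throughout a family of constraints if and only if the family cannot express the relation $\{(s,s),(s,t),(t,t)\}$ for two distinct states $s,t$. The same condition is necessary and sufficient for Conjecture 2, and for fixed points always to exist.
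3. On every factor graph, the *transversally stable* fixed points are exactly the stationary points that pass a combinatorial test and have positive slope in every direction leaving their face.

The first two results together, and the third alone, each contain the theorem of [1] as the case with no zero beliefs. In the second result a family is understood to be closed under merging constraints and summing out variables. Our results concern the fixed points of standard BP. We make no claims about global convergence or about general region graphs.

The paper is organized as follows. Section II fixes notation, and section III describes the free energy near an edge point. Section IV proves the first result. Section V introduces order-free constraints, and section VI proves the dichotomy. Section VII treats arbitrary constraints. Two algebraic lemmas are proved in the appendices.

## II. Factor Graphs with Hard Constraints

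Consider a finite factor graph with variables $i$ taking values in a finite set $D$, and with factors $f_a(\mathbf x_a)\ge0$ whose product is not identically zero. Smaller alphabets can be imposed by zeros in the factors. We write $\partial a$ and $\partial i$ for the sets of neighbors, assume that these are non-empty, and put $d_i=|\partial i|$. The *constraint* of factor $a$ is the set $R_a=\{\mathbf x_a:f_a(\mathbf x_a)>0\}$.

Let $L$ be the polytope of beliefs $b=(b_a,b_i)$ such that each $b_a$ is a probability distribution on $R_a$ whose marginal at every $i\in\partial a$ is $b_i$. These are the consistent beliefs of finite energy. The Bethe free energy is the continuous function on $L$ given by

$$F(b)=\sum_a\sum_{\mathbf x_a\in R_a}b_a\ln\frac{b_a}{f_a}-\sum_i(d_i-1)\sum_{x\in D}b_i\ln b_i .\tag{1}$$

Terms with a zero coefficient are always taken to be zero.

Given non-negative messages $m_{a\to i}(x)$ and positive constants $Z_a,Z_i$, put $n_{i\to a}=\prod_{c\in\partial i\setminus a}m_{c\to i}$ and

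$$\beta_a(\mathbf x_a)=\frac{f_a(\mathbf x_a)}{Z_a}\prod_{i\in\partial a}n_{i\to a}(x_i),\qquad \beta_i(x)=\frac1{Z_i}\prod_{a\in\partial i}m_{a\to i}(x).\tag{2}$$

**Definition:** The messages form a *BP fixed point* if the constants can be chosen so that every $\beta_a$ and $\beta_i$ sums to one, and if, up to a positive factor independent of $x$,

$$m_{a\to i}(x)\propto\sum_{\mathbf x_a:\,x_i=x}f_a(\mathbf x_a)\prod_{j\in\partial a\setminus i}n_{j\to a}(x_j).\tag{3}$$

Multiplying (3) by $n_{i\to a}(x)$ and summing over $x$ shows that the omitted factor is $Z_i/Z_a$, and hence that $\beta\in L$. We also call $b\in L$ a BP fixed point when $b=\beta$ for some such messages.

## III. The Bethe Free Energy at an Edge Point

### A. Slopes

Fix $b\in L$. Let $S_i$ be the support of $b_i$ and $T_a$ the support of $b_a$. States in $S_i$ and configurations in $T_a$ are *used*. Those in $D\setminus S_i$ and $R_a\setminus T_a$ are *unused*, and $\sum'$ denotes a sum over unused entries only. Note that the projection of $T_a$ at each $i\in\partial a$ is $S_i$.

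A *direction* at $b$ is a vector $\delta=(\delta_a,\delta_i)$ with $b+\epsilon\delta\in L$ for small $\epsilon>0$. Equivalently, each $\delta_a$ sums to zero and has marginals $\delta_i$, and all unused entries of $\delta$ are non-negative. A direction is *tangent* if its unused entries vanish. Otherwise it *leaves the face*, and then $\delta_a(\mathbf x_a)>0$ for some unused configuration.

Expanding (1) term by term gives

$$F(b+\epsilon\delta)-F(b)=\kappa(\delta)\,\epsilon(\ln\epsilon-1)+G(\delta)\,\epsilon+O(\epsilon^2),\tag{4}$$

where

$$\kappa(\delta)=\sum_a{\sum}'\delta_a-\sum_i(d_i-1){\sum}'\delta_i,\tag{5}$$

$$G(\delta)=\sum_a\sum\delta_a\ln\frac{\hat b_a}{f_a}-\sum_i(d_i-1)\sum\delta_i\ln\hat b_i .\tag{6}$$

Here $\hat b$ equals $b$ on used entries and $\delta$ on unused ones. The one-sided derivative, or *slope*, of $F$ in direction $\delta$ is therefore $-\infty$ if $\kappa(\delta)>0$, is $+\infty$ if $\kappa(\delta)<0$, and is $G(\delta)$ if $\kappa(\delta)=0$.

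**Definitions:** The point $b$ is *stationary* if its slope is zero in every tangent direction. It is *calm* if no slope is $-\infty$, that is, if $\kappa(\delta)\le0$ for all directions.

The first definition covers both the interior and the edge stationary points of [1]. The word "calm" is borrowed from variational analysis [9]. Every local minimum is a calm stationary point. Calmness depends only on the zero pattern of $b$, and can be tested by a linear program.

As an example, take three bits with the checks $x_1\oplus x_2\oplus x_3=0$ and $x_1=x_2$. The free energy vanishes on all beliefs with $x_3=0$, so the exact marginals are stationary. Now move equal mass, in the first check, from $000$ and $110$ to $011$ and $101$. This direction has $\kappa>0$, so the point is not calm. Theorem 1 will show that it is not a BP fixed point.

### B. Core Messages

**Definition:** *Core messages* for $b$ are positive numbers $m_{a\to i}(x)$, given for $x\in S_i$ only, together with positive constants $Z_a,Z_i$, such that $\beta=b$ on all used entries.

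The next lemma is the argument of [1], applied to the face containing $b$.

**Lemma 1:** The point $b$ is stationary if and only if it has core messages.

*Proof:* By Lagrange multipliers, $b$ is stationary exactly when there are functions $\lambda_{ai}$ on $S_i$ with

$$\ln\frac{b_a}{f_a}=\sum_{i\in\partial a}\lambda_{ai}+\text{const on }T_a,\qquad (d_i-1)\ln b_i=\sum_{a\in\partial i}\lambda_{ai}+\text{const on }S_i .$$

Given $\lambda$, set $m_{a\to i}=b_ie^{-\lambda_{ai}}$. Then $\prod_am_{a\to i}\propto b_i$ and $n_{i\to a}\propto e^{\lambda_{ai}}$, so these are core messages. Given core messages, set $\lambda_{ai}=\ln n_{i\to a}$. ■

Core messages solve the BP equations only for a modified model, in which all unused configurations have been forbidden. The problem is to decide when they can be completed to a fixed point of the original model.

## IV. BP Fixed Points are Calm Stationary Points

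### A. Sealed Beliefs

We first find the message entries that must be positive at any fixed point with beliefs $b$. Start from $M^0_{a\to i}=S_i$, and define

$$N^r_{i\to a}=\bigcap_{c\in\partial i\setminus a}M^r_{c\to i},\qquad M^{r+1}_{a\to i}=\{x_i:\ \mathbf x_a\in R_a,\ x_j\in N^r_{j\to a}\text{ for all }j\in\partial a\setminus i\}.\tag{7}$$

An empty intersection equals $D$. Since $M^1_{a\to i}\supseteq S_i$, these sets increase with $r$. Denote their limits by $M_{a\to i}$ and $N_{i\to a}$.

**Definition:** The point $b$ is *sealed* if $R_a\cap\prod_{i\in\partial a}N_{i\to a}=T_a$ for every $a$.

This property depends only on the zero pattern. For a sealed point,

$$\bigcap_{c\in\partial i}M_{c\to i}=M_{a\to i}\cap N_{i\to a}=S_i,\tag{8}$$

because a state in the middle set extends to a configuration in $R_a\cap\prod_jN_{j\to a}=T_a$.

**Theorem 1:** On any factor graph, every BP fixed point is stationary and sealed, and every sealed point is calm.

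*Proof:* Restricting the messages of a fixed point to used states gives core messages, so the point is stationary. By (3) and induction on $r$, each $m_{a\to i}$ is positive on $M^r_{a\to i}$. Hence $b_a$ is positive on $R_a\cap\prod_iN_{i\to a}$, and the point is sealed.

Now let $b$ be any sealed point. Define the weights

$$u_{ai}(x)=\begin{cases}0&x\in N_{i\to a},\\ 1&x\in M_{a\to i}\setminus N_{i\to a},\\ 1/2&\text{otherwise.}\end{cases}$$

They vanish on used states. We claim that

$$\sum_{i\in\partial a}u_{ai}(x_i)\ge1\quad(\mathbf x_a\text{ unused}),\qquad \sum_{a\in\partial i}u_{ai}(x)\le d_i-1\quad(x\text{ unused}).\tag{9}$$

An unused configuration has $x_i\notin N_{i\to a}$ for at least one $i$. If there is just one such $i$, then $x_i\in M_{a\to i}$ and its weight is 1. If there are several, each has weight at least $1/2$. This proves the first inequality.

By (8), an unused state $x$ lies outside $M_{a\to i}$ for at least one $a$. If there is just one such $a$, then $x\in N_{i\to a}$ and $u_{ai}(x)=0$. If there are several, each has weight at most $1/2$. This proves the second inequality.

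For any direction we now have

$$\sum_a{\sum}'\delta_a\ \le\ \sum_i\sum_{a\in\partial i}{\sum_x}'u_{ai}(x)\,\delta_i(x)\ \le\ \sum_i(d_i-1){\sum}'\delta_i,\tag{10}$$

which says that $\kappa(\delta)\le0$. ■

Conjecture 1 of [1] is the stationarity part of this theorem. The weights $u_{ai}$ are a state-dependent version of the allocations that Heskes used to prove convexity results [10].

### B. Completing the Core Messages

Fix core messages for $b$. Collect the missing entries $m_{a\to i}(x)$, $x\notin S_i$, into a vector $y$. For these entries the BP equations read $y=P(y)$, where

$$P_{aix}(y)=\frac{Z_i}{Z_a}\sum_{\mathbf x_a:\,x_i=x}f_a(\mathbf x_a)\prod_{j\in\partial a\setminus i}n_{j\to a}(x_j).\tag{11}$$

Each component of $P$ is a polynomial with non-negative coefficients. The iterates $P^r(0)$ are therefore non-decreasing.

**Lemma 2:** If $b$ is sealed and the iterates $P^r(0)$ are bounded, then their limit completes the core messages to a BP fixed point with beliefs $b$.

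*Proof:* The limit satisfies (3) at unused states, with factor $Z_i/Z_a$. By induction, the message $m_{a\to i}$ has support $M^r_{a\to i}$ after $r$ iterations, so it has support $M_{a\to i}$ in the limit. Sealedness and (8) show that $\beta$ vanishes on unused entries. Hence $\beta=b$.

For used $x$, divide the identity $\beta_i(x)=\sum_{\mathbf x_a:x_i=x}\beta_a(\mathbf x_a)$ by $n_{i\to a}(x)>0$. This gives (3) with the same factor $Z_i/Z_a$. ■

## V. Order-Free Constraints

### A. Definitions and Examples

Let $\Gamma$ be a set of relations on $D$.

**Definitions:** A relation is *expressible* from $\Gamma$ if it can be built by conjunction and existential quantification from the relations of $\Gamma$, equality, and arbitrary subsets of $D$. A factor graph is *over* $\Gamma$ if all its constraints $R_a$ are expressible. The family $\Gamma$ is *order-free* if there are no distinct states $s,t$ for which

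$$O_{st}=\{(s,s),(s,t),(t,t)\}$$

is expressible.

A factor graph over $\Gamma$ may thus contain arbitrary soft factors and arbitrary single-variable evidence. Its non-zero factor values are unrestricted.

**Definition:** A *conservative polymorphism* of $\Gamma$ is a map $p:D^k\to D$ that always returns one of its arguments and preserves every $R\in\Gamma$. Preserving $R$ means that $p$, applied coordinatewise to any $k$ tuples of $R$, gives a tuple of $R$.

Such a map preserves every expressible relation. To show that $\Gamma$ is order-free, it is therefore enough to find a conservative polymorphism that preserves no $O_{st}$. Here are three examples.

- Systems of parity checks on bits are preserved by $u\oplus v\oplus w$.
- Constraints on bits that stay satisfied when a 1 is changed to a 0, such as hard-core and packing constraints, are preserved by $u\wedge(\neg v\vee w)$.
- Permutation constraints $x_j=\pi(x_i)$, on any alphabet, are preserved by the map that returns $w$ if $u=v$ and returns $u$ otherwise.

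The first and third maps send $(s,s),(s,t),(t,t)$ to $(t,s)$. The second sends $(1,1),(0,1),(0,0)$ to $(1,0)$.

### B. Two Algebraic Lemmas

The first lemma is known in universal algebra [11], [12]. The same identities govern the space complexity of list homomorphism problems [13]. Appendix A gives a direct proof.

**Lemma 3:** *(Hagemann–Mitschke operations)* An order-free family has ternary conservative polymorphisms $p_1,\dots,p_n$ such that, for all $u,v\in D$,

$$p_1(u,v,v)=u,\qquad p_k(u,u,v)=p_{k+1}(u,v,v)\ \ (k<n),\qquad p_n(u,u,v)=v.\tag{12}$$

The second lemma links these operations to linear inequalities. It is proved in Appendix B.

**Lemma 4:** Let $Q\subseteq R\subseteq S_1\times\dots\times S_\ell$ be relations preserved by conservative operations satisfying (12). Suppose that $Q$ projects onto every $S_j$. If a function $w(\mathbf x)=\sum_j\phi_j(x_j)$ vanishes on $Q$ and is non-negative on $R$, then it vanishes on $R$.

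The order relation shows why some hypothesis is needed. The function $x_2-x_1$ vanishes on $\{(0,0),(1,1)\}$, and it is non-negative but not identically zero on $O_{01}$.

## VI. Correspondence Between Calm Stationary Points and BP Fixed Points

We now verify the two hypotheses of Lemma 2 for order-free families.

### A. Calm Points are Sealed

**Theorem 2:** On a factor graph over an order-free family, every calm point is sealed.

*Proof:* The idea is to turn a failure of sealedness into a counterexample to Lemma 4. Let $b$ be calm.

*Step 1: each $T_a$ is preserved by each $p_k$.* Let $b'_a$ be the distribution of $p_k$ applied to three independent samples from $b_a$, and define $b'_i$ likewise. Then $b'\in L$. Since $p_k$ is conservative, $b'_i$ is supported in $S_i$. Therefore

$$0\ge\kappa(b'-b)=\sum_ab'_a(R_a\setminus T_a),$$

so each $b'_a$ is supported in $T_a$.

*Step 2: a certificate of calmness.* The linear form $-\kappa$ is non-negative on the polyhedral cone of directions. Farkas' lemma gives multipliers $\phi_{ai}(x)$, $x\in D$, for the marginalization constraints, and $\gamma_a,\gamma_i$ for the normalization constraints, such that

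$$\gamma_a+\sum_{i\in\partial a}\phi_{ai}(x_i)\ \begin{cases}=0&\text{on }T_a,\\ \ge1&\text{on }R_a\setminus T_a,\end{cases}\qquad \gamma_i+\sum_{a\in\partial i}\phi_{ai}(x)\ \begin{cases}=0&\text{on }S_i,\\ \le d_i-1&\text{off }S_i.\end{cases}\tag{13}$$

Subtract from each $\phi_{ai}$ its mean under $b_i$, and adjust the constants accordingly. Averaging the equalities in (13) under $b$ then shows that $\gamma_a=\gamma_i=0$.

*Step 3: a finite tree.* Suppose that $b$ is not sealed. Then, for some $a$ and $r$, an unused configuration lies in $R_a\cap\prod_jN^r_{j\to a}$. We grow a labeled tree of copies of nodes, starting from $a$ and its variables, labeled by this configuration.

A variable copy labeled by a used state is called a *terminal*, and is not expanded. Consider a copy of $j$, attached to a copy of $c$, that is labeled by an unused state $x\in N^r_{j\to c}$. For each $c'\in\partial j\setminus c$ we have $x\in M^r_{c'\to j}$, which forces $r\ge1$. Attach a copy of $c'$, with fresh copies of its other variables $l$. By (7), these can be labeled by states in $N^{r-1}_{l\to c'}$ that complete $x$ to a configuration of $R_{c'}$.

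The index $r$ decreases at each level, so the tree is finite. Every non-terminal copy of $j$ has all its $d_j$ neighbors.

*Step 4: the contradiction.* Call an assignment to the variable copies *admissible* if it satisfies $R_c$ at each factor copy and gives used states to all terminals. Let $R$ be the set of restrictions of admissible assignments to the terminals. Define $Q$ in the same way, with $T_c$ in place of $R_c$. Both relations are preserved by the $p_k$, by Step 1 in the case of $Q$. A used state at one terminal can be extended along the tree inside the sets $T_c$, so $Q$ projects onto the used states of every terminal.

Let $w$ be the sum of $\phi_{cj}(x_j)$ over the terminals $j$, where $c$ is the factor adjacent to the terminal. Given an admissible assignment, add the first expression in (13) over all factor copies, and subtract the second over all non-terminal variable copies. The result is $w$. Hence $w=0$ on $Q$, and in general

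$$w\ \ge\ \#\{\text{factor copies with an unused configuration}\}-\sum_{\substack{\text{variable copies }j\\ \text{with an unused state}}}(d_j-1).$$

The copies appearing on the right induce a forest in which each copy of $j$ has degree $d_j$. The right side is the number of its vertices minus the number of its edges, which is its number of components.

Thus $w\ge0$ on $R$, and $w\ge1$ for the labeling of Step 3. This contradicts Lemma 4. If there are no terminals, then $w$ is an empty sum and the contradiction is immediate. ■

### B. The Completion Terminates

**Theorem 3:** On a factor graph over an order-free family, every sealed stationary point is a BP fixed point.

*Proof:* Choose core messages by Lemma 1. We show that $P^r(0)$ is eventually constant, so that Lemma 2 applies.

Call an index $(a,i,x)$ *live* if $x\in M_{a\to i}\setminus S_i$. All other entries of $P^r(0)$ stay zero. For distinct $j,i\in\partial a$, define the expressible relation

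$$\rho_{aji}=\{(x_j,x_i):\ \mathbf x_a\in R_a,\ x_l\in N_{l\to a}\text{ for all }l\in\partial a\setminus i\}.$$

Draw an arrow $(c,j,x')\to(a,i,x)$ between live indices when $j\in\partial a\setminus i$, $c\in\partial j\setminus a$ and $(x',x)\in\rho_{aji}$. During the iteration, a live entry depends only on the entries with arrows into it. It is therefore enough to show that the arrows form no directed cycle.

The relation $\rho_{aji}$ has two properties.

(i) Every used state has a predecessor, and all its predecessors are used. The first statement follows from $T_a$ projecting onto $S_i$, and the second from sealedness.

(ii) For $r\ge1$, every state in $M^r_{a\to i}$ has a predecessor in $N^{r-1}_{j\to a}$, and hence in $M^{r-1}_{c\to j}$ for all $c\in\partial j\setminus a$.

Suppose that a cycle passes through $(a,i,t)$. Let $\sigma$ be the composition of the relations around it. Then $\sigma$ is expressible and contains $(t,t)$. By (i), no power of $\sigma$ leads from an unused state to a used one.

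Start from $t$ and walk backwards around the cycle repeatedly, using (ii) until a used state is reached and (i) afterwards. This gives states $t=t_0,t_1,t_2,\dots$ with $(t_{l+1},t_l)\in\sigma$, all but finitely many of them in $S_i$. Some $s\in S_i$ occurs twice, so $(s,s)\in\sigma^k$ and $(s,t)\in\sigma^l$ for some $k,l\ge1$.

The relation $\sigma^{kl}$ then contains $(s,s)$, $(s,t)$ and $(t,t)$, but not $(t,s)$. Its restriction to $\{s,t\}$ is $O_{st}$, which contradicts order-freeness. ■

### C. A Factor Graph with No Fixed Point

Suppose that $O_{st}$ is expressible. Take two variables and three factors, all supported in $\{s,t\}^2$. Let $f_A$ be the indicator of $(x_1,x_2)\in O_{st}$, and let $f_B$ be the indicator of $(x_2,x_1)\in O_{st}$. Let $f_C$ equal 1 when $x_1=x_2$ and 2 otherwise.

Any $b\in L$ has $b_1(t)\le b_2(t)\le b_1(t)$. Thus $b_1=b_2$ and $b_A(s,t)=0$. If both states are used, $b$ is not sealed, so it is not a fixed point.

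By symmetry, it remains to consider a fixed point that uses only $s$. Scale every message to equal 1 at $s$. Since $b_C$ is concentrated on $(s,s)$, we have $n_{i\to C}(t)=0$, and therefore $m_{C\to i}(t)=2$, for $i=1,2$. Equation (3) now gives

$$m_{A\to2}(t)=1+2\,m_{B\to1}(t),\qquad m_{B\to1}(t)=1+2\,m_{A\to2}(t).\tag{14}$$

These equations have no non-negative solution, so BP has no fixed point. The argument survives any sufficiently small change of the non-zero factor values.

### D. The Dichotomy

**Theorem 4:** *(Main theorem)* For any set $\Gamma$ of relations on a finite alphabet, the following are equivalent.

(a) $\Gamma$ is order-free.

(b) On every factor graph over $\Gamma$, the BP fixed points are exactly the calm stationary points of the Bethe free energy.

(c) On every factor graph over $\Gamma$, every local minimum of the Bethe free energy is a BP fixed point.

(d) Every factor graph over $\Gamma$ has a BP fixed point.

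*Proof:* Theorems 1, 2 and 3 show that (a) implies (b). Local minima are calm and stationary, so (b) implies (c). The continuous function $F$ attains its minimum on $L$, so (c) implies (d). The example of section VI-C shows that (d) implies (a). ■

In particular, Conjecture 2 of [1] holds for every binary linear code, with any parity-check matrix and any channel likelihoods compatible with at least one codeword. When all factors are soft, only interior points are sealed, and (b) reduces to the original correspondence.

## VII. Factor Graphs with Arbitrary Hard Constraints

Families such as satisfiability clauses do express an order, so calmness cannot characterize their fixed points. An exact correspondence can still be obtained by using the finite slopes $G(\delta)$.

### A. Transversally Stable Fixed Points

**Definition:** Split the messages of a BP fixed point into core messages and the remaining entries $y^*$. The fixed point is *transversally stable* if the Jacobian $J$ of $P$ at $y^*$ has spectral radius less than one. If there are no unused states, the condition is vacuous.

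At such a point, small perturbations of the entries for unused states die out when the core messages are held fixed.

**Theorem 5:** On any factor graph, $b\in L$ is given by a transversally stable BP fixed point if and only if $b$ is sealed, is stationary, and has strictly positive slope in every direction that leaves its face.

*Proof:* Consider messages that are positive on all of $D$ and extend core messages for $b$. For such messages, the componentwise inequality $P(y)<y$ is equivalent to

$$\sum_{\mathbf x_a:\,x_i=x}\beta_a(\mathbf x_a)<\beta_i(x)\qquad\text{for all }a,\ i\in\partial a,\ x\notin S_i.\tag{15}$$

By (2), every direction satisfies $\sum_a\sum\delta_a\ln(\beta_a/f_a)=\sum_i(d_i-1)\sum\delta_i\ln\beta_i$. Subtracting this identity from (6) gives

$$G(\delta)=\sum_a{\sum}'\delta_a\ln\frac{\delta_a}{\beta_a}-\sum_i(d_i-1){\sum}'\delta_i\ln\frac{\delta_i}{\beta_i}.\tag{16}$$

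*Necessity.* A transversally stable fixed point is sealed, stationary and calm by Theorem 1. As $J$ is non-negative, the vector $v=\sum_{k\ge0}J^k\mathbf 1$ is positive and satisfies $Jv<v$. For small $\epsilon>0$, the vector $y=y^*+\epsilon v$ is then positive and satisfies $P(y)<y$. We use these messages in (15) and (16).

Let $\delta$ leave the face. If $\kappa(\delta)<0$, the slope is $+\infty$. If $\kappa(\delta)=0$, both inequalities in (10) are equalities, so (9) holds with equality at every unused entry where $\delta$ is positive. Equation (16) becomes

$$G(\delta)=\sum_i\sum_{a\in\partial i}{\sum_x}'u_{ai}(x)\Big[\sum_{\mathbf x_a:\,x_i=x}\delta_a\ln\frac{\delta_a}{\beta_a}-\delta_i(x)\ln\frac{\delta_i(x)}{\beta_i(x)}\Big].$$

The bracket is zero if $\delta_i(x)=0$. If $\delta_i(x)>0$, it is positive by the log-sum inequality and (15). Some unused configuration has $\delta_a>0$, so by (9) some term has both $u_{ai}(x)>0$ and $\delta_i(x)>0$. Hence $G(\delta)>0$.

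*Sufficiency.* We first find positive messages satisfying (15). The argument is an instance of geometric programming duality [14].

Let $\theta$ be the vector of logarithms of all message entries and all constants $Z_a,Z_i$. Each $\ln\beta_a(\mathbf x_a)$ with $\mathbf x_a\in R_a$, and each $\ln\beta_i(x)$, is affine in $\theta$. Let $\Theta$ be the affine space on which $\ln\beta=\ln b$ at all used entries. It is non-empty by Lemma 1. Suppose that (15) fails everywhere on $\Theta$.

Let $\xi_{ai}(\mathbf x_a)$ range over probability distributions on the triples $(a,i,\mathbf x_a)$ with $\mathbf x_a\in R_a$, $i\in\partial a$ and $x_i\notin S_i$. Put $\omega_{ai}(x)=\sum_{\mathbf x_a:x_i=x}\xi_{ai}(\mathbf x_a)$ and

$$\Psi(\theta,\xi)=\sum\xi_{ai}(\mathbf x_a)\ln\frac{\beta_a(\mathbf x_a)\,\omega_{ai}(x_i)}{\beta_i(x_i)\,\xi_{ai}(\mathbf x_a)} .$$

For each $\theta\in\Theta$, choosing $\xi$ proportional to $\beta_a$ on the terms of one failed inequality gives $\Psi\ge0$.

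The function $\Psi$ is affine in $\theta$. It is continuous and concave in $\xi$, being a linear function plus a conditional entropy. The minimax theorem [15] allows $\inf$ and $\max$ to be exchanged for a continuous convex-concave function on convex sets when the maximizing variable ranges over a compact set. So a single $\xi$ has $\Psi(\theta,\xi)\ge0$ for all $\theta\in\Theta$. An affine function that is bounded below on an affine space is constant there.

On unused entries, define $\delta_a=\sum_i\xi_{ai}$ and $\eta_i=\sum_a\omega_{ai}$. We have shown that $\sum_a\sum'\delta_a\ln\beta_a-\sum_i\sum'\eta_i\ln\beta_i$ is constant on $\Theta$. Its linear part is therefore a combination of the linear parts of the equations defining $\Theta$. This means that $\delta_a$ and $\eta_i$ can be extended to the used entries so that

$$\sum_a\sum_{\mathbf x_a\in R_a}\delta_a\ln\beta_a-\sum_i\sum_{x\in D}\eta_i\ln\beta_i$$

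is constant for *all* $\theta$.

Differentiating in $\ln Z_a$ shows that $\delta_a$ sums to zero. Write $\delta_{a|i}$ for the marginal of $\delta_a$ at $i$. Differentiating in $\ln m_{c\to i}(x)$ gives

$$\sum_{a\in\partial i\setminus c}\delta_{a|i}(x)=\eta_i(x)\qquad\text{for all }c\in\partial i,\ x\in D.$$

So $\delta_{c|i}$ does not depend on $c$. Calling it $\delta_i$, we get $\eta_i=(d_i-1)\delta_i$. Thus $\delta$ is a direction that leaves the face, and $\kappa(\delta)=1-1=0$. By (16) and Jensen's inequality, for any $\theta\in\Theta$,

$$G(\delta)+\Psi(\theta,\xi)=\sum\xi_{ai}(\mathbf x_a)\ln\frac{\delta_a(\mathbf x_a)\,\omega_{ai}(x_i)}{\delta_i(x_i)\,\xi_{ai}(\mathbf x_a)}\le\ln\sum_{a,i,x}\omega_{ai}(x)=0 .$$

The slope $G(\delta)$ is then at most zero, contrary to hypothesis.

There are therefore core messages and a positive $y$ with $P(y)<y$. The iterates $P^r(0)$ are bounded by $y$, so Lemma 2 gives a fixed point with beliefs $b$ and $y^*\le P(y)<y$. Since $P$ has non-negative coefficients,

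$$J(y-y^*)\le P(y)-P(y^*)<y-y^* .$$

The vector $y-y^*$ is positive, so $J$ has spectral radius less than one. ■

### B. Generic Factor Values

**Theorem 6:** Fix a factor graph and its constraints $R_a$. For Lebesgue-almost every choice of the non-zero factor values, a local minimum of the Bethe free energy is a BP fixed point if and only if it is sealed. In that case the fixed point can be chosen transversally stable.

*Proof:* By Theorems 1 and 5, it suffices to show that, for almost all factor values, no local minimum has zero slope in a direction leaving its face. There are finitely many faces, so fix one relatively open face. Let $h$ and $h'$ collect the values $\ln f_a$ on its used and unused configurations respectively.

A point of the face is stationary when the gradient of the negative Bethe entropy along the face equals the functional $\delta\mapsto\sum_a\sum_{T_a}\delta_a\ln f_a$. This functional depends linearly and surjectively on $h$, since the $\delta_a$ determine $\delta$. By Sard's theorem, for almost every $h$ the stationary points are isolated, and hence countable. They do not depend on $h'$.

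Let $K$ be the set of directions that are orthogonal to all tangent directions and satisfy $\kappa(\delta)=0$ and $\sum_a\sum'\delta_a=1$. It is compact. If it is empty, there is nothing to prove. Otherwise put $g(b,h,h')=\min_KG$, which is continuous. At a stationary point, adding a tangent direction does not change $G$. A local minimum with a zero slope leaving the face therefore has $g=0$.

Let $E$ be the set of $(h,h')$ for which some stationary point of the face has $g=0$. It is a projection of a $\sigma$-compact set, so it is measurable. Adding a number $\tau$ to every entry of $h'$ lowers $g$ by $\tau$. Hence, for almost every $h$, each line $\{h'+\tau\mathbf 1\}$ meets $E$ in a countable set. By Fubini's theorem, $E$ has measure zero. ■

The exceptional set cannot be removed. Delete $f_C$ from the example of section VI-C. Then $F$ vanishes on $L$, and the point concentrated on $(s,s)$ is a sealed minimum. A fixed point with these beliefs would satisfy (14) with each coefficient 2 replaced by 1, which is still impossible.

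## Appendix A: Proof of Lemma 3

Let $\mathcal P_k$ be the set of $k$-ary conservative polymorphisms, viewed as tuples indexed by $D^k$. Membership in $\mathcal P_k$ says that each entry lies in a prescribed subset, and that certain lists of entries lie in relations of $\Gamma$. Finitely many of these conditions suffice, so $\mathcal P_k$ is expressible.

For $g,h\in\mathcal P_2$, write $g\to h$ if some $p\in\mathcal P_3$ has $g(u,v)=p(u,u,v)$ and $h(u,v)=p(u,v,v)$. This relation is expressible. It is reflexive, as one sees from $p(u,v,w)=g(u,w)$. Its transitive closure $\preceq$ is a finite power of it, and so is also expressible. The two projections satisfy $\pi_1\to\pi_2$, by $p(u,v,w)=v$.

If $\preceq$ is symmetric, there is a chain $\pi_2\to\dots\to\pi_1$. The ternary maps along this chain, read in reverse order, satisfy (12).

Otherwise, choose $g\preceq h$ with $h\not\preceq g$, differing in as few entries as possible. Consider the expressible set of all $e$ with $g\preceq e\preceq h$ whose every entry agrees with that of $g$ or of $h$. An element other than $g$ and $h$ would be strictly closer to both. Minimality would then give $h\preceq e\preceq g$, which is false. So the set is $\{g,h\}$. Restricting $\preceq$ to it, and projecting onto an entry where $g$ and $h$ differ, expresses some $O_{st}$. This contradicts order-freeness. ■

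## Appendix B: Proof of Lemma 4

The first step is modeled on the minimal sets of tame congruence theory [16]. The second uses a minimal-support argument of the kind familiar from the independence of characters. Take a counterexample with $\sum_j|S_j|$ as small as possible.

*Step 1: a monoid of maps.* Let $\mathcal G$ consist of all tuples $g=(g_j)$ of maps $g_j:S_j\to S_j$ that, acting coordinatewise, send $Q$ into $Q$ and $R$ into $R$. It contains the identity and the constant maps onto tuples of $Q$. It is closed under composition and under pointwise application of each $p_k$. Put $\chi(g)=1$ if every $g_j$ is a bijection, and $\chi(g)=0$ otherwise. Then $\chi(gh)=\chi(g)\chi(h)$.

The elements with $\chi=1$ form a finite group. Replace $w$ by the sum of $w\circ g$ over this group. We still have a counterexample, and now $w\circ g=w$ whenever $\chi(g)=1$.

If $\chi(g)=0$, intersect $Q$ and $R$ with $\prod_jg_j(S_j)$. The resulting relations are preserved by the conservative maps $p_k$. The smaller one contains $g(Q)$, so it projects onto each $g_j(S_j)$. By minimality, $w$ vanishes on $g(R)$. In both cases,

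$$w(g\mathbf x)=\chi(g)\,w(\mathbf x)\qquad(\mathbf x\in R,\ g\in\mathcal G).\tag{B-1}$$

*Step 2: reduction to one coordinate.* Let a map act on real vectors by push-forward, $(g_jv_j)(s)=\sum_{u:\,g_j(u)=s}v_j(u)$. Consider tuples $v=(v_j)$ of vectors $v_j\in\mathbb R^{S_j}$, each summing to zero, that satisfy

$$\sum_j\langle\phi_j,\,g_jv_j\rangle=\chi(g)\qquad\text{for all }g\in\mathcal G.\tag{B-2}$$

Such tuples exist. Choose $\mathbf z\in R$ with $w(\mathbf z)>0$ and $\mathbf x\in Q$, and let $v_j$ be the difference of the unit vectors at $z_j$ and $x_j$, divided by $w(\mathbf z)$. Then (B-2) follows from (B-1). The zero tuple does not satisfy (B-2).

Among solutions with the fewest non-zero components, choose $v$ and $j$ so that $v_j$ is non-zero and its support $X$ is as small as possible.

Because $\chi$ is multiplicative, $v+\lambda(gv-\chi(g)v)$ satisfies (B-2) for every $g\in\mathcal G$ and every real $\lambda$. It has no new non-zero components. Suppose that $g_j(X)\subseteq X$. If $g_jv_j-\chi(g)v_j$ were non-zero, a suitable $\lambda$ would strictly shrink the support of the $j$th component, contrary to our choice. Hence $g_jv_j$ equals $v_j$ or $0$.

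Call a map $X\to X$ *polynomial* if it is built from the identity and constants in $X$ by composition and by pointwise application of the $p_k$. Since $Q$ projects onto $S_j$, each polynomial map is the restriction of $g_j$ for some $g\in\mathcal G$. A bijection of $X$ cannot annihilate $v_j$, and a non-bijection cannot fix it. This gives two facts.

(i) A bijective polynomial map fixes $v_j$.

(ii) A non-bijective polynomial map annihilates $v_j$, so none of its fibers has exactly one element.

*Step 3: the contradiction.* Choose $s,t\in X$ with $v_j(s)>0>v_j(t)$. Put $\gamma_0(u)=u$ and $\gamma_k(u)=p_k(u,u,s)\in\{u,s\}$. By (ii), each $\gamma_k$ is either the identity or the constant $s$, and by (12), $\gamma_n$ is constant. Let $k$ be the first index with $\gamma_k$ constant, and write $q=p_k$. Then (12) gives

$$q(u,s,s)=u,\qquad q(u,u,s)=s\qquad(u\in X).$$

The polynomial map $\alpha(u)=q(t,u,s)$ exchanges $s$ and $t$. By (i), it is not bijective. By (ii), there is some $s'\ne s$ with $\alpha(s')=t$, and $s'\neq t$ because $\alpha(t)=s$.

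Finally, consider the polynomial map

$$\psi(u)=q\big(u,\ \alpha(\alpha(u)),\ s\big)\in\{u,s,t\}.$$

We have $\psi(s)=s$ and $\psi(t)=q(t,t,s)=s$, so $\psi$ is not bijective. But $\psi(s')=q(s',s,s)=s'$, and since $s'\notin\{s,t\}$, no other point is mapped to $s'$. This contradicts (ii). ■
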